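\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}

\title{The Acyclic Traffic Networks in Which Braess' Paradox\\ Follows the Four-Node Pattern for All Linear Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zverovich and Avineri analysed Braess' four-node network with arbitrary linear travel times and found the paradox to be confined to a single range of the total flow. In that network the range is followed by their pseudo-paradox: the new link makes no difference at any larger flow. We determine exactly how far this pattern extends among networks with one origin and one destination which, both before and after the link is added, are acyclic and have every link on a route. The pattern holds for all linear travel time functions if and only if the network contains no Wheatstone bridge of a specified kind. Whenever such a bridge is present, we construct functions for which the new link is harmful at one total flow and helpful at a larger one. The condition can be tested in polynomial time, and it also characterises the networks in which the flow on the new link is always unimodal.

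In particular, let the four outer links of Braess' network be replaced by arbitrary acyclic networks. The paradox is confined to one range for all linear functions if and only if the two networks on the new route are paths and the other two are series-parallel. Six links on four nodes already give two separate ranges.
\end{abstract}

\section{Introduction}

In the standard model of a congested road network, each driver takes a quickest route, and the time needed to traverse a link grows with the traffic on it. The resulting equilibrium was introduced by Wardrop \cite{War} and expressed as a convex optimisation problem by Beckmann, McGuire and Winsten \cite{Bec}. Braess \cite{Bra} discovered that a new link can make every journey slower at equilibrium. A planner who observes this effect needs to know what will happen when demand grows, since closing the link is a lasting remedy only if the link will not become useful again.

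For the classical four-node network the answer is known. Frank \cite{Fra} studied this network with linear travel times, and Pas and Principio \cite{Pas} determined the range of total flows producing the paradox in a symmetrical case. Zverovich and Avineri \cite{ZA} allowed arbitrary linear functions and replaced each link by a path. They gave necessary and sufficient conditions for the paradox and concluded that it occupies one range of total flows. For symmetrical networks, and in an asymmetrical example, they also showed that this range is followed by a \emph{pseudo-paradox}, in which the link leaves the travel time unchanged. We call this succession the four-node pattern. They proposed networks with complex topology as a subject for further research.

For larger networks, Nagurney \cite{Nag} showed, under additional assumptions, that a paradoxical route is abandoned at higher demand. Verbree and Cherukuri \cite{Ver} proved that, with linear travel times, routes responsible for the paradox must have been beneficial at some lower demand. Link flows can be chosen to be non-decreasing in the demand in series-parallel networks \cite{Com}, whereas in nested Braess networks they can have exponentially many breakpoints \cite{Kli}. The topological characterisations of Milchtaich \cite{Mil} and Chen, Diao and Hu \cite{CDH}, and the matroid characterisation of Chen, Wang and Yu \cite{CWY}, identify the systems in which the paradox never occurs. To our knowledge, it has not been determined which topologies force the paradox, when it does occur, to behave as it does on four nodes.

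In this paper we answer that question for acyclic networks with linear travel times. The model and a single forbidden substructure, called an obstruction, are defined in Section 2. Section 3 contains three lemmas on flows and equilibria. The main results are stated in Section 4. The first says that the four-node pattern holds for all linear functions precisely when there is no obstruction. The second determines which acyclic networks may replace the four outer paths in the generalised network of \cite{ZA} if the paradox is to remain confined to one range.

Section 5 gives a polynomial-time test, a family of networks which follow the pattern but cannot be reduced to four nodes, and two examples with more than one range. The theorems are proved in Section 6.

\section{General Network Configurations and Notation}

A \emph{network} is a finite acyclic directed graph, possibly with parallel links, having an origin $a$ and a destination $d$. Every node and every link must lie on a \emph{route}, i.e.\ a directed path from $a$ to $d$. Unless stated otherwise, paths and cycles in a network may use links in either direction. A network is \emph{series-parallel} if it can be built from single links by series and parallel connections.

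A \emph{network configuration} $N/N^+$ consists of two networks with the same nodes, origin and destination, where $N^+$ is obtained from $N$ by adding a link $e=(b,c)$. Each link $k$ has a linear travel time function
\[
\ell_k(f_k)=\alpha_k+\beta_kf_k,\qquad \alpha_k\ge0,\quad \beta_k>0,
\]
where $f_k$ is its flow. For a total flow $Q>0$, let $T(Q)$ and $T^+(Q)$ be the travel times at equilibria in $N$ and $N^+$. Let $g(Q)$ be the equilibrium flow on $e$, and put
\[
\Delta(Q)=T^+(Q)-T(Q).
\]
Braess' paradox occurs if $\Delta(Q)>0$, and an \emph{improvement} occurs if $\Delta(Q)<0$.

\begin{df}
The \emph{four-node pattern} holds for given travel time functions if either the paradox never occurs, or there are $0<Q_1<Q_2<\infty$ such that
\[
\Delta\le0 \text{ on } (0,Q_1],\qquad \Delta>0 \text{ on } (Q_1,Q_2),\qquad \Delta=0 \text{ on } [Q_2,\infty).
\]
\end{df}

We use two conventions. First, the numbers $\alpha_k$ may be negative in proofs. Indeed, number the nodes so that $\rho_x<\rho_y$ for every link $(x,y)$ of $N^+$, and add $M(\rho_y-\rho_x)$ to the time of that link. For large $M$ all free flow times become positive. Every route is lengthened by the same amount, so the equilibrium flows and $\Delta$ do not change.

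Second, if a node of $N^+$ has just one incoming and one outgoing link, then these links are merged and their functions are added, as in \cite{ZA}. This never affects $e$, because at least two links leave $b$ and at least two enter $c$. A configuration with no such node is \emph{reduced}. We assume that configurations are reduced whenever the next definition is used.

\begin{df}
A link $(x,y)$ is \emph{optional} if, in $N^+$, at least two links leave $x$ and at least two links enter $y$.

A \emph{frame} consists of a cycle $C$ in $N$, four distinct nodes $a',b',d',c'$ lying on $C$ in this cyclic order, and four pairwise disjoint paths in $N$ joining $a,b,c,d$ to $a',b',c',d'$, respectively. Each of these paths meets $C$ only in its primed end, and may be a single node. The two paths of $C$ from $c'$ to $b'$ are the \emph{sides} of the frame. A link of $C$ is \emph{forward} if it points along its side from $c'$ towards $b'$.

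An \emph{obstruction} is a frame with an optional forward link.
\end{df}

\begin{center}
\begin{tikzpicture}[>=stealth,inner sep=2pt]
\node (a) at (-1.6,0) {$a$};  \node (d) at (6.6,0) {$d$};
\node (A) at (0,0) {$a'$};    \node (D) at (5,0) {$d'$};
\node (B) at (2.5,1.7) {$b'$};\node (C) at (2.5,-1.7) {$c'$};
\node (b) at (2.5,0.6) {$b$}; \node (c) at (2.5,-0.6) {$c$};
\draw[dashed,->] (C)--(A); \draw[dashed,->] (A)--(B);
\draw[dashed,->] (C)--(D); \draw[dashed,->] (D)--(B);
\draw[dashed] (a)--(A) (D)--(d) (B)--(b) (c)--(C);
\draw[thick,->] (b)--node[right]{$e$}(c);
\end{tikzpicture}

{\bf Figure 1.} A frame and the new link. Dashed lines are paths, and their arrows\\ show the forward direction. Individual links may point either way.
\end{center}

Braess' network has one frame. Its forward links are $(a,b)$ and $(c,d)$, and neither is optional. If $(a,b)$ is doubled, then each copy is optional and an obstruction appears.

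\section{Equilibria in $N$ and $N^+$}

For a function $p$ on the nodes and a link $k=(x,y)$, write $\nabla_kp=p_y-p_x$. A \emph{signed flow} satisfies conservation of flow but may be negative on some links.

The following facts are standard; see \cite{Bec} and \cite[Propositions 3.1 and 4.2]{Com}. The equilibrium is the non-negative flow of value $Q$ minimising
\[
Z(f)=\sum_k\left(\alpha_kf_k+\tfrac12\beta_kf_k^2\right).
\]
Equivalently, there is a potential $\pi$ such that
\begin{equation}\label{eq}
\nabla_k\pi\le \ell_k(f_k)\ \text{ for all } k,\quad\text{with equality if } f_k>0,
\end{equation}
and the travel time is then $\pi_d-\pi_a$. The link flows and the travel time are continuous piecewise linear functions of $Q$, with finitely many pieces. The minimum of $Z$ is a convex differentiable function of $Q$, and its derivative is the travel time. This last statement remains true if some $\beta_k$ are zero.

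If differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge too. Hence $T(Q)$ and $T^+(Q)$ depend continuously on the parameters, including at $\beta_k=0$. Also, $g(Q)=0$ implies $\Delta(Q)=0$. Since a new link cannot increase the minimum of $Z$, we have, as in \cite{Ver},
\begin{equation}\label{int}
\int_0^Q\Delta(s)\,ds\le0\qquad\text{for all } Q>0.
\end{equation}

Our first lemma shows that non-negativity needs to be imposed on optional links only.

\begin{lem}\label{L1}
A signed flow of value $Q>0$ in $N^+$ which is non-negative on all optional links is non-negative on all links.
\end{lem}

\begin{proof}
We prove $f_k\ge0$ by induction on the number of routes through $k=(x,y)$. Suppose that $k$ is not optional. By symmetry, we may assume that it is the only link leaving $x$. If $x=a$, then $f_k=Q$. Otherwise at least two links enter $x$, because the configuration is reduced. Each lies on fewer routes than $k$, and $f_k$ is the sum of their flows.
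\end{proof}

We shall use the familiar connection with electrical networks (see, e.g., \cite{Kli}). Given conductances $\kappa_k>0$, or resistances $1/\kappa_k$, a \emph{current} with potential $p$ is a signed flow between two specified nodes which has the form $\kappa_k\nabla_kp$. Thus, potentials increase in the direction of the current. Let $p$ be the potential of a unit current from $a$ to $d$, and let $q$ be that of a current of value $I$ from $u$ to $w$. Summation by parts gives the reciprocity law
\begin{equation}\label{rec}
q_d-q_a=\sum_k\kappa_k\,\nabla_kp\,\nabla_kq=I\,(p_w-p_u).
\end{equation}

Duffin \cite{Duf} related the possible directions of currents to embedded Wheatstone bridges. The next lemma is in the same spirit, but it finds a bridge through a prescribed link in a prescribed direction.

\begin{lem}\label{L2}
Give the links of $N$ positive conductances. Let $p$ be the potential of a unit current from $a$ to $d$, and let $q$ be that of a current of positive value from $c$ to $b$. Suppose that $q_a=q_d$. Then $p_b=p_c$, and every link $h$ of $N$ with $\nabla_hq>0$ and $\nabla_hp\ne0$ is forward in some frame.
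\end{lem}

\begin{proof}
The first assertion follows from (\ref{rec}). For the second, we assume that $\nabla_hq>0$ and that $h$ is forward in no frame, and prove that $\nabla_hp=0$.

In a frame, call the path from $c$ to $c'$ the \emph{lower stem} and the path from $b'$ to $b$ the \emph{upper stem}. They are traversed in these directions. Deleting their nodes from the frame leaves two trees, the \emph{wings}, one containing $a$ and the other $d$.

We need the following operation. Let $L$ be a path from a wing node $z$ to a node $w$ of the upper stem, having no link and no other node in the frame. Replace the side belonging to the wing of $z$ by the path which goes from $c'$ through this wing to $z$ and then along $L$. Prolong the other side along the stem to $w$. Finally, join $a$ or $d$ to the new side within the old wing of $z$. This \emph{rerouting} gives a frame in which $w$ takes the place of $b'$. Its sides traverse $L$ from $z$ to $w$, and the absorbed part of the stem in its old direction. There is a symmetrical operation for $w$ on the lower stem, in which $L$ is traversed from $w$ to $z$.

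\medskip\noindent{\bf\em Step 1: A first frame.}
Put $\theta=q_a=q_d$. Call a node \emph{live} if it is incident with a link $k$ such that $\nabla_kq\ne0$. Call a path from $c$ to $b$ \emph{ascending} if $q$ strictly increases along it. By decomposing the current into paths, we see that every live node lies on an ascending path, and that some ascending path traverses $h$ in its own direction.

A route through $e$ provides disjoint paths in $N$ from $a$ to $b$ and from $d$ to $c$. Follow them to their first live nodes $a'$ and $d'$, which exist because $b$ and $c$ are live. Then $q_{a'}=q_{d'}=\theta$. Choose ascending paths $P_1$ through $a'$ and $P_2$ through $d'$. They have no common node of potential $\theta$. Let $c'$ be their last common node with potential below $\theta$, and $b'$ their first common node with potential above $\theta$. The sides $P_1[c',b']$ and $P_2[c',b']$, the stems $P_1[c,c']$ and $P_1[b',b]$, and the two paths from $a$ to $a'$ and from $d$ to $d'$ form a frame $F_0$.

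\medskip\noindent{\bf\em Step 2: A frame carrying $h$.}
We say that a frame \emph{carries} $h$ if one of the following holds:
\begin{itemize}
\item[(i)] $h$ lies on a stem and points along it;
\item[(ii)] $h$ lies on, and points along, a path $J$ from the lower stem to the upper stem which has only its ends in the frame.
\end{itemize}
We show that some frame with the same wings as $F_0$ carries $h$. If $h$ belongs to $F_0$, then it lies on a side or a stem and points along it. It is not forward, so (i) holds.

Otherwise, take an ascending path through $h$, and let $J$ be its shortest subpath containing $h$ and having both ends in $F_0$. Denote these ends by $u$ and $w$, where $q_u<q_w$. They are live, so they lie on the sides or stems.

\smallskip\noindent{\bf\em Case (a):} Both ends lie on stems. If the stems are different, then (ii) holds. If they are the same, replace the part between $u$ and $w$ by $J$ to obtain (i).

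\smallskip\noindent{\bf\em Case (b):} Exactly one end lies on a stem. Since $q_u<q_w$, either $u$ is on the lower stem or $w$ is on the upper stem. Rerouting along $J$ makes $h$ forward.

\smallskip\noindent{\bf\em Case (c):} Both ends are interior nodes of the same side. Replace the part between them by $J$. If $a'$ or $d'$ is thereby removed, prolong its path from $a$ or $d$ along the removed part to $u$. Again $h$ is forward.

\smallskip\noindent{\bf\em Case (d):} The ends are interior nodes of different sides, say $u\in P_1$ and $w\in P_2$. If $q_w>\theta$, take the sides $P_1[c',u]\cup J$ and $P_2[c',w]$, and add $P_2[w,b']$ to the upper stem. The second side contains $d'$ in its interior. If necessary, prolong the path from $a$ along $P_1$ from $a'$ to $u$. If $q_w\le\theta$, then $q_u<\theta$. Take the sides $P_1[u,b']$ and $J\cup P_2[w,b']$, which contain $a'$ and $d'$ in their interiors, and add $P_1[c',u]$ to the lower stem. In both situations $h$ is forward.

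\smallskip
Cases (b)--(d) contradict our assumption, so the required frame exists.

\medskip\noindent{\bf\em Step 3: Shortening the stems.}
Start with this frame. Let $K$ consist of the nodes of its stems and, in situation (ii), the nodes of $J$. Suppose that $N-\{b',c'\}$ contains a path from a wing to $K$. Let $L$ be a shortest such path, and let $w$ be its end in $K$.

If $w$ were an interior node of $J$, we could continue $L$ along the part of $J$ containing $h$ until it reached a stem. Rerouting along the resulting path would make $h$ forward. Hence $w$ lies on a stem, and rerouting along $L$ shortens that stem.

The new frame still carries $h$. In situation (i), $h$ cannot lie on the absorbed part of the stem, for it would then be forward. In situation (ii), neither end of $J$ can have become a wing node, for a further rerouting along $J$ would then make $h$ forward. Repeating this argument, we reach a frame carrying $h$ for which $\{b',c'\}$ separates the wings from $K\setminus\{b',c'\}$.

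Let $O$ be the set of nodes joined to $a$ or $d$ by paths in $N-\{b',c'\}$. It is disjoint from $K$, so it contains neither $b$, nor $c$, nor an end of $h$. The stems have only been shortened in this step, so $O$ contains the wings of $F_0$, and hence a live node.

Let $H$ be formed by the links having an end in $O$. It is a connected graph with node set $O\cup\{b',c'\}$. The current with potential $q$ is conserved at each node of $O$ and does not vanish on $H$. Its restriction to $H$ is therefore a current of non-zero value between $c'$ and $b'$. By (\ref{rec}), applied in $H$, the unit current from $a$ to $d$ in $H$ has equal potentials at $b'$ and $c'$. Giving this potential to all nodes outside $O$, we obtain the unit current in $N$. Thus, $p$ is constant outside $O$, and $\nabla_hp=0$.
\end{proof}

The last lemma shows that, while the new link is in use, an equality of travel times can be broken in its favour.

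\begin{lem}\label{L3}
If $g(Q)>0$ and $\Delta(Q)=0$, then an arbitrarily small change of the parameters makes $\Delta(Q)$ negative.
\end{lem}

\begin{proof}
Let $(f,\pi)$ and $(f^+,\pi^+)$ satisfy (\ref{eq}) in $N$ and $N^+$, and put $f_e=0$. The links with $f_k^+>0$ form a union $S$ of routes, one of which contains $e$. Give them resistances $\beta'_k$, and let $i$ be the unit current from $a$ to $d$ in $S$. The number $i_e$ is a rational function of the resistances. It is not identically zero, since it tends to $1$ when the resistances on one route through $e$ tend to zero. We can therefore choose the $\beta'_k$ arbitrarily close to the $\beta_k$ with $i_e\ne0$.

Inserting a voltage source of size $\eta$ in $e$ produces a circulation $\delta$ on $S$ and a potential $r$, both proportional to $\eta$, such that
\[
\nabla_kr=\beta'_k\delta_k\quad(k\in S,\ k\ne e),\qquad \nabla_er=\beta'_e\delta_e+\eta.
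\]
The numbers $\beta'_ki_k$ are potential differences, so $\sum_k\beta'_ki_k\delta_k=0$. Hence
\[
r_d-r_a=\sum_{k\in S}i_k\nabla_kr=\eta i_e.
\]
Take a small $\eta$ with $\eta i_e<0$, and extend $\delta$ and $r$ by zero outside $S$.

If $f_k=f_k^+=0$, increase $\alpha_k$ by $|\nabla_kr|$. For every other link, choose a linear function $\tilde\ell_k$ with
\[
\tilde\ell_k(f_k)=\ell_k(f_k),\qquad \tilde\ell_k(f_k^++\delta_k)=\ell_k(f_k^+)+\nabla_kr.
\]
If $f_k\ne f_k^+$, these equations determine $\tilde\ell_k$, and it tends to $\ell_k$ as $\eta\to0$. If $f_k=f_k^+>0$, they are satisfied by a function of slope $\beta'_k$. For the new functions and small $\eta$, the pairs $(f,\pi)$ and $(f^++\delta,\pi^++r)$ satisfy (\ref{eq}). Thus, $T(Q)$ is unchanged and $T^+(Q)$ has decreased.
\end{proof}

\section{Braess' Paradox in $N$ and $N^+$}

We call $g$ \emph{unimodal} if $g(Q)\ge\min\{g(Q'),g(Q'')\}$ whenever $0<Q'<Q<Q''$. Monotone functions are included. The two theorems below are proved in Section \ref{Proof}.

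\begin{thm}\label{T1}
For a reduced configuration $N/N^+$ of acyclic networks, the following statements are equivalent:
\begin{itemize}
\item[(a)] The four-node pattern holds for all linear travel time functions.
\item[(b)] For no linear travel time functions are there $Q'<Q''$ with $\Delta(Q')>0>\Delta(Q'')$.
\item[(c)] The flow $g$ on the new link is unimodal for all linear travel time functions.
\item[(d)] There is no obstruction.
\end{itemize}
\end{thm}

Thus, in the absence of an obstruction, a link observed to cause the paradox can be closed without loss at every larger total flow, and the parameters need not be known. If there is an obstruction, no such guarantee follows from the topology.

The second theorem concerns the single range itself. It shows how much further the generalised network of \cite{ZA} can be generalised by replacing its outer paths. We keep the numbering of the links used there.

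\begin{thm}\label{T2}
Let $N$ be obtained from Braess' network without $(b,c)$ by replacing the links $(a,b)$, $(b,d)$, $(a,c)$ and $(c,d)$ with acyclic networks $N_1$, $N_2$, $N_4$ and $N_5$, respectively. Let $N^+$ be $N$ with the link $(b,c)$ added. The following statements are equivalent:
\begin{itemize}
\item[(a)] The four-node pattern holds for all linear travel time functions.
\item[(b)] For all linear travel time functions, the total flows producing Braess' paradox form one interval, possibly empty.
\item[(c)] $N_1$ and $N_5$ are paths, and $N_2$ and $N_4$ are series-parallel.
\end{itemize}
\end{thm}

The asymmetry in (c) can be understood through the Braess number ${\cal B}_1=\beta_1\beta_5-\beta_2\beta_4$ of \cite{ZA}, whose positive sign favours the paradox. When a parallel link comes into use, it lowers the effective delay parameter. Lowering $\beta_2$ or $\beta_4$ increases ${\cal B}_1$, while lowering $\beta_1$ or $\beta_5$ decreases it.

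\section{Special Networks and Examples}

\begin{cor}
It can be decided in polynomial time whether a configuration of acyclic networks follows the four-node pattern for all linear travel time functions.
\end{cor}

\begin{proof}
Reduce the configuration. Try all choices of $a',b',c',d'$, of an optional link $h$ of $N$, and of the quarter of the cycle which is to contain $h$ as a forward link. For each choice, we need nine paths in $N-h$, possibly trivial, which have prescribed ends and are disjoint except at the ends that they share in a frame. Shared ends can be separated by duplicating nodes. By a theorem of Robertson and Seymour \cite{RS}, the existence of a fixed number of disjoint paths with prescribed ends in an undirected graph can be decided in polynomial time.
\end{proof}

\begin{cor}\label{C2}
Suppose that $N$ has only one pair of disjoint paths joining $a$ to $b$ and $c$ to $d$, and that these paths contain all the nodes. Then $N/N^+$ follows the four-node pattern for all linear travel time functions.
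\end{cor}

\begin{proof}
The hypothesis is preserved by reduction. The two paths are parts of a route through $e$, so they are directed. By uniqueness, every other link joins one path to the other, and by acyclicity it goes from the first to the second. Hence no link of the two paths is optional.

In a frame, the parts $a'b'$ and $c'd'$ of the cycle, together with the four attached paths, must form the given pair. The remaining parts of the cycle are therefore single links $(a',c')$ and $(b',d')$, which are not forward. Thus, there is no obstruction.
\end{proof}

For instance, take a directed path of any length from $a$ to $b$ and a link $(c,d)$, and add links from every node of the path to both $c$ and $d$. The underlying graph is 3-connected, so no series or parallel reduction is possible in $N$. Nevertheless, by Corollary \ref{C2}, a new link $(b,c)$ causes the paradox in at most one range.

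We finish this section with two numerical examples. Some of their delay parameters are zero, to simplify the arithmetic. By continuity, the signs of $\Delta$ at any finite set of total flows with $\Delta\ne0$ are preserved when these zeros are replaced by small positive numbers.

\begin{ex}\label{E1}
Join $a$ to $b$ by two links with times $3f$ and $27+f$. Give $(b,d)$, $(a,c)$, $(c,d)$ and $(b,c)$ the times $f$, $32$, $4f$ and $0$. Together, the two parallel links take time $3f$ for $f\le9$ and $20.25+0.75f$ for $f\ge9$.

In $N$, the link $(a,c)$ comes into use at $Q=8$ and the second $(a,b)$-link at $Q=10$. In $N^+$, the second $(a,b)$-link comes into use at $Q=9$ and $(a,c)$ at $Q=47/3$. The time from $b$ to $d$ in $N^+$ is $0.8Q$ until $(b,c)$ is abandoned at $Q=235/12$. We obtain
\[
T=\begin{cases}4Q,&0<Q\le8,\\ 16+2Q,&8\le Q\le10,\\ 36+\frac{28}{23}(Q-10),&Q\ge10,\end{cases}
\qquad
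T^+=\begin{cases}3.8Q,&0<Q\le9,\\ 20.25+1.55Q,&9\le Q\le\frac{47}3,\\ 32+0.8Q,&\frac{47}3\le Q\le\frac{235}{12},\\ T,&Q\ge\frac{235}{12}.\end{cases}
\]
Therefore, Braess' paradox occurs if and only if
\[
\frac{80}9<Q<\frac{85}9\qquad\text{or}\qquad\frac{1645}{153}<Q<\frac{235}{12},
\]
and there is an improvement between these ranges. In particular, $\Delta$ has the signs $+,-,+$ at $Q=9,10,15$.
\end{ex}

\begin{ex}\label{E2}
Give $(a,b)$, $(a,c)$, $(c,d)$ and $(b,c)$ the times $f$, $45$, $6f$ and $0$. Replace $(b,d)$ by a second Braess network, with time $f$ on $(b,u)$ and $(v,d)$, time $12$ on $(b,v)$ and $(u,d)$, and time $0$ on $(u,v)$. Its equilibrium time $\tau(f)$ is $2f$ for $f\le12$, $24$ for $12\le f\le24$, and $12+f/2$ for $f\ge24$.

Let $21\le Q\le45$. In $N$, the flow $y$ on $(a,c)$ satisfies $T=45+6y=Q-y+\tau(Q-y)$. In $N^+$, the link $(a,c)$ is unused, $6g=\tau(Q-g)$ and $T^+=Q+6g$. This gives
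\[
\begin{array}{c|cc|cc|c}
Q&y&T&g&T^+&\Delta\\ \hline
24.5&0.5&48&4&48.5&0.5\\
28&1.2&52.2&4&52&-0.2\\
41&3.8&67.8&5&71&3.2
\end{array}
\]
Again an improvement separates two occurrences of the paradox.
\end{ex}

\section{Proof of the Theorems}\label{Proof}

In Theorem \ref{T1}, it is clear that (a) implies (b). The remaining implications are established in Parts 1--3. Part 4 proves Theorem \ref{T2}.

\bigskip\noindent{\bf\em Part 1: If there is an obstruction, then (b) and (c) fail.}
Let $h=(x,y)$ be an optional forward link of a frame $F$. Since $h$ is forward, $x\ne b'$ and $y\ne c'$, and hence $x\ne b$ and $y\ne c$. Thus, another link of $N$ leaves $x$ and another link of $N$ enters $y$. It follows that $N-h$ is a network on the same nodes. Choose a flow $f^0$ which is positive on every link of $N-h$ and zero on $h$ and $e$. Let $Q_0$ be its value.

The nodes $a',b',d',c'$ cut the cycle of $F$ into four parts. Choose the $\beta_k$ so that they sum to $1$ on the part containing $h$ and to $2$ on each other part. Put $\beta_k=1$ on the rest of $F$, and $\beta_k=M$ on all remaining links, including $e$. Regard these numbers as resistances.

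Consider a current from $a$ to $d$ in $F$ or in $F-h$, scaled so that its potential satisfies $p_{a'}=0$ and $p_{d'}=1$. Then $p_b=p_{b'}$ and $p_c=p_{c'}$, and we have
\[
\begin{array}{c|c|c|c}
\text{part containing } h&(p_b,p_c)\text{ in }F&(p_b,p_c)\text{ in }F-h&\text{sign of }\nabla_hp\text{ in both}\\ \hline
a'\to b'&(1/3,\,1/2)&(1,\,1/2)&+\\
c'\to d'&(1/2,\,2/3)&(1/2,\,0)&+\\
c'\to a'&(1/2,\,1/3)&(1/2,\,1)&-\\
d'\to b'&(2/3,\,1/2)&(0,\,1/2)&-
\end{array}
\]
Let $\sigma=\pm1$ be the sign in the last column. Then $\nabla_ep=p_c-p_b$ has sign $\sigma$ when $h$ is present and sign $-\sigma$ when it is absent. As $M\to\infty$, the currents outside $F$ tend to zero. We can therefore fix $M$ so large that the same signs of $\nabla_hp$ and $\nabla_ep$ hold for the unit currents in $N$, $N^+$, $N-h$ and $N^+-h$.

Put $\alpha_k=-\beta_kf^0_k$ for every link, and let $s\ne0$ be small. Let $G$ be $N$ or $N^+$. Denote by $i$ the unit current from $a$ to $d$ in $G$ if $s\sigma>0$, and in $G-h$ if $s\sigma<0$. Let $p$ be its potential. We claim that $f^0+si$, with the potential $sp$, is the equilibrium in $G$ for the total flow $Q_0+s$.

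The flow is positive on $N-h$ because $s$ is small. If $s\sigma>0$, it is also positive on $h$. If $s\sigma<0$, it is zero on $h$ and $s\nabla_hp<0=\ell_h(0)$. For $G=N^+$, it is positive on $e$ in both cases, because $s\nabla_ep>0$. Every used link has time $s\beta_ki_k=s\nabla_kp$. Hence (\ref{eq}) holds. For $s=0$, the flow $f^0$ is the equilibrium in both networks.

Thus, $g(Q_0)=0$ while $g$ is positive on both sides of $Q_0$, so (c) fails. Further,
\[
\Delta(Q_0+s)=s\,(R^+-R),
\]
where $R$ and $R^+$ are the effective resistances between $a$ and $d$ of the two graphs used above for this $s$. The second graph is the first with $e$ added, and $e$ carries a non-zero current. Since the unit current is the unique signed unit flow of minimum energy, $R^+<R$. Therefore, $\Delta$ is positive just before $Q_0$ and negative just after it, and (b) fails.

\bigskip\noindent{\bf\em Part 2: (d) implies (b) and (c).}
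To avoid zero conductances, we first replace the non-negativity constraints in $N$ by a penalty. For $0<\varepsilon<1$, put
\[
Z_\varepsilon(f)=Z(f)+\frac12\Bigl(\frac1\varepsilon-1\Bigr)\sum_{k\in N,\ k\text{ optional}}\beta_k\min\{f_k,0\}^2.
\]
We minimise $Z_\varepsilon$ over the signed flows of value $Q$ in $N^+$ in one of the following \emph{regimes}. In the \emph{free} regime the only further constraint is $f_e\ge0$. In a \emph{fixed} regime it is $f_e=\gamma$, for a given $\gamma\ge0$.

In each regime the minimiser is characterised by $f_k=\varphi_k(\nabla_k\pi)$ for a potential $\pi$. For the links of $N$,
\[
\varphi_k(v)=\begin{cases}\max\{v-\alpha_k,\ \varepsilon(v-\alpha_k)\}/\beta_k&\text{if $k$ is optional},\\ (v-\alpha_k)/\beta_k&\text{otherwise}.\end{cases}
\]
These functions are convex and strictly increasing. For the new link, $\varphi_e(v)=\max\{v-\alpha_e,0\}/\beta_e$ in the free regime and $\varphi_e(v)=\gamma$ in a fixed regime. With $\pi_a=0$, the potential is unique, and it is a continuous piecewise linear function of $Q$. The number $t=\pi_d-\pi_a$ is the derivative with respect to $Q$ of the minimum of $Z_\varepsilon$, which is convex in $Q$.

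\medskip\noindent{\bf Claim.} {\it Consider two regimes, and mark the quantities of the second by a bar. If $\bar f_e>f_e$ throughout $[Q',Q'']$ and $\bar t>t$ at $Q'$, then $\bar t>t$ throughout $[Q',Q'']$.}

\medskip
Suppose not, and let $Q_0$ be the first point of the interval at which $\bar t=t$. By piecewise linearity, the left derivatives $R$ of $t$ and $\bar R$ of $\bar t$ at $Q_0$ satisfy $\bar R<R$. We shall prove the opposite inequality. From now on, flows and potentials are evaluated at $Q_0$.

Define $E_k(z)$ to be $z^2$ times the left slope of $\varphi_k$ at $\nabla_k\pi$ if $z\ge0$, and $z^2$ times the right slope if $z<0$. It is a differentiable convex function. We have the following form of Dirichlet's principle:
\begin{equation}\label{dir}
R=\max_p\Bigl\{2(p_d-p_a)-\sum_{k\in N^+}E_k(\nabla_kp)\Bigr\}.
\end{equation}
Indeed, for small $s>0$ the potential at $Q_0-s$ is $\pi-sp$ for a fixed $p$, and the numbers $\frac12E'_k(\nabla_kp)$ form a signed flow of value $1$. This says that $p$ is a stationary point of the concave function in (\ref{dir}). At this point $\sum_kE_k(\nabla_kp)=p_d-p_a=R$, which proves (\ref{dir}). The same formula gives $\bar R$ in terms of the corresponding functions $\bar E_k$.

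Put $q=\bar\pi-\pi$, so that $q_a=q_d$. We compare both regimes with an intermediate network formed from secants. For a link $k$ of $N$ with $\nabla_kq\ne0$, put
\[
\kappa_k=\frac{\bar f_k-f_k}{\nabla_kq}>0,\qquad E_k^0(z)=\kappa_kz^2.
\]
For a link of $N$ with $\nabla_kq=0$, put $E^0_k=E_k=\bar E_k$. Let $p^0$ attain the maximum
\begin{equation}\label{sec}
R^0=\max_p\Bigl\{2(p_d-p_a)-\sum_{k\in N}E^0_k(\nabla_kp)\Bigr\}.
\end{equation}
For the links of $N$ with $\nabla_kq=0$, let $\kappa_k>0$ be the slope used in evaluating $E^0_k(\nabla_kp^0)$. With the conductances $\kappa_k$, the function $p^0$ is the potential of a unit current from $a$ to $d$ in $N$. Also, $q$ is the potential of $\bar f-f$, which in $N$ is a current of value $\bar f_e-f_e>0$ from $c$ to $b$.

Let $X$ be the set of optional links of $N$ with $\nabla_kq>0$. Since there is no obstruction, Lemma \ref{L2} gives
\begin{equation}\label{zero}
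\nabla_kp^0=0\qquad\text{for all } k\in X\cup\{e\}.
\end{equation}
For all other links,
\begin{equation}\label{sand}
\bar E_k\le E^0_k\le E_k.
\end{equation}
This is an equality if $\varphi_k$ is linear or $\nabla_kq=0$. Otherwise $\nabla_k\bar\pi<\nabla_k\pi$, and (\ref{sand}) holds because a secant slope of a convex function is at least the one-sided slopes at its left end and at most those at its right end.

Substituting $p^0$ into the formula for $\bar R$, and using (\ref{zero}) and (\ref{sand}), we obtain $\bar R\ge R^0$. On the other hand, by (\ref{zero}), the terms of (\ref{sec}) with $k\in X$ vanish at $p^0$ together with their derivatives. By concavity, deleting them does not change the maximum. Hence
\[
R\le\max_p\Bigl\{2(p_d-p_a)-\!\sum_{k\in N\setminus X}\!E_k(\nabla_kp)\Bigr\}
\le\max_p\Bigl\{2(p_d-p_a)-\!\sum_{k\in N\setminus X}\!E^0_k(\nabla_kp)\Bigr\}=R^0.
\]
Thus, $R\le R^0\le\bar R$. This contradiction proves the Claim.

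\medskip
Let $W(Q,\gamma)$ be the minimum of $Z_\varepsilon$ in the fixed regime $\gamma$. It is strictly convex in $\gamma$, and its minimiser over $\gamma\ge0$ is the flow $g_\varepsilon(Q)$ on $e$ in the free regime. Suppose that $Q'<Q<Q''$ and
\[
\gamma=g_\varepsilon(Q)<\bar\gamma=\min\{g_\varepsilon(Q'),g_\varepsilon(Q'')\}.
\]
Then $W(\cdot,\bar\gamma)-W(\cdot,\gamma)$ is negative at $Q'$, positive at $Q$ and negative at $Q''$. Its derivative is therefore positive at one point and negative at a later one. This contradicts the Claim for the fixed regimes $\gamma$ and $\bar\gamma$. Hence $g_\varepsilon$ is unimodal.

Next, let $\Delta_\varepsilon$ be the value of $t$ in the free regime minus its value in the fixed regime $0$. It vanishes wherever $g_\varepsilon$ does. If $\Delta_\varepsilon(Q')>0>\Delta_\varepsilon(Q'')$ with $Q'<Q''$, then $g_\varepsilon$ is positive at $Q'$ and $Q''$, and so throughout $[Q',Q'']$. This again contradicts the Claim.

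Finally, fix $Q$ and let $\varepsilon\to0$ in the free regime and in the fixed regime $0$. We have $Z\le Z_\varepsilon$, with equality on non-negative flows. Hence the minimisers remain bounded, and their negative parts on optional links tend to zero. By Lemma \ref{L1}, every limit point is a non-negative flow, and it minimises $Z$ in $N^+$ or $N$, respectively. Thus, the minimisers and the minimum values converge to those of the original problems. By convexity, so do the derivatives of the minimum values. We conclude that $g_\varepsilon\to g$ and $\Delta_\varepsilon\to\Delta$ pointwise. Both (b) and (c) pass to the limit.

\bigskip\noindent{\bf\em Part 3: (b) and (c) together imply (a).}
By (c), the set $U=\{Q:g(Q)>0\}$ is an open interval, possibly empty, and $\Delta=0$ outside it. Suppose that $\Delta(Q')>0$, and let $Q''>Q'$ belong to $U$. By (b), $\Delta(Q'')\ge0$. If $\Delta(Q'')=0$, then Lemma \ref{L3} gives a change of the parameters which makes $\Delta(Q'')$ negative and is small enough to keep $\Delta(Q')$ positive. This contradicts (b), so $\Delta(Q'')>0$.

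Consequently, if the paradox occurs at all, it occurs exactly on an interval $(Q_1,Q_2)$ with $Q_2=\sup U$, and $\Delta=0$ from $Q_2$ onwards. By (\ref{int}), $Q_1>0$. If $Q_2$ were infinite, then $\Delta$ would be a positive linear function for all large $Q$ and its integral would tend to $+\infty$, contrary to (\ref{int}). This completes the proof of Theorem \ref{T1}.

\bigskip\noindent{\bf\em Part 4: Theorem \ref{T2}.}
Clearly, (a) implies (b). Suppose that (c) holds, and reduce the configuration. Then $N_1$ and $N_5$ are single links, neither of which is optional, while $N_2$ and $N_4$ remain series-parallel.

The cycle of a frame cannot lie within $N_2$, because the path joining it to $a$ would contain $b$ or $d$. Similarly, it cannot lie within $N_4$. Hence it passes through $a,b,d,c$, and these nodes are $a',b',d',c'$. Its sides cross $N_4$ from $c$ to $a$ and $N_2$ from $d$ to $b$. In a series-parallel network, every path from the origin to the destination follows the directions of its links, as is seen by induction on the construction. Therefore, no link of $N_2$ or $N_4$ is forward. There is no obstruction, and (a) follows from Theorem \ref{T1}.

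It remains to show that (b) fails if (c) does. Reversing all links interchanges the roles of $N_1$ and $N_5$, and those of $N_2$ and $N_4$, so there are two cases.

\smallskip\noindent{\bf\em Case (i):} $N_1$ is not a path. Then two of its links leave the same node, and they extend to directed paths which meet again. Hence $N^+$ contains a subnetwork obtained from that of Example \ref{E1} by subdividing links and, possibly, inserting directed paths before and after the parallel pair.

\smallskip\noindent{\bf\em Case (ii):} $N_2$ is not series-parallel. An acyclic network which is not series-parallel contains a directed subdivision of Braess' five-link network \cite{Duf,VTL}. Hence $N^+$ contains a subnetwork obtained from that of Example \ref{E2} by subdividing links and, possibly, inserting directed paths before and after the inner Braess network.

\smallskip
In either case, assign each function of the example to one link of the corresponding path, and give time $0$ to the other links of the subnetwork. Give all remaining links free flow times so large that they are unused at the three total flows specified in the example. At these flows $\Delta$ has the signs $+,-,+$. The signs persist when the zero delay parameters are made slightly positive, so (b) fails. \qed

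\section{Conclusions and Further Research}

For acyclic networks with linear travel times, the behaviour described by Zverovich and Avineri \cite{ZA} is guaranteed by the topology exactly when there is no obstruction. This class contains arbitrarily large networks which cannot be reduced to four nodes. It nevertheless excludes Braess' own network as soon as either old link of the new route is doubled, and in that case even the single range can be lost.

Theorem \ref{T2} shows that, when the outer links of Braess' network are replaced by acyclic networks, a single range for all linear functions is equivalent to the whole four-node pattern. We do not claim this equivalence for arbitrary configurations: the construction in Part 1 produces an improvement after the paradox, but not necessarily a second range. A characterisation of the single-range property alone remains to be found. Other directions are networks with directed cycles, where the proof of Lemma \ref{L1} no longer applies, and networks with several origins and destinations.

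\end{document}
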